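# Blocks Without Edges: A Sharp Threshold for the Shared Partition in Latent Class Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent class graphical model of Lee and Gu (2026), $J$ ordinal items fall into blocks that are independent within each of $K$ latent classes. The existing guarantee recovers this shared partition by detecting individual correlations. We ask how many respondents $N$ the partition itself requires. The answer depends on the algebraic connectivity $\lambda$ of a graph of squared correlations pooled over classes, and on an effective dimension $\nu$ of order $KJ$. For a fixed number of blocks, well-conditioned covariances and separated classes, the minimax threshold for exact recovery in high dimensions is
$$N\lambda=\sqrt{8\nu\log J}.$$
Above it, a polynomial-time estimator succeeds with unknown class labels and unknown item thresholds. Below it, for all $\lambda$ up to an explicit constant, every estimator fails even when given the labels. When dependence is spread over whole blocks, this reduces the required sample size from order $KJ$ to order $\sqrt{KJ\log J}$. The partition is then recovered exactly although every correlation is far smaller than its standard error.

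## 1 Introduction

Latent class models attribute the association among categorical responses to an unobserved grouping of the respondents. In long questionnaires and genotype panels, some association remains within each class. Lee and Gu (2026) model it by a thresholded Gaussian vector with block-diagonal covariance. The partition into blocks is common to all classes, while the correlations inside a block are class-specific.

Their guarantee for the partition requires each block to be connected by correlations of size at least a constant times $\sqrt{K\log(JK)/N}$. Large blocks need not contain such correlations. When the covariance has bounded eigenvalues, the squared correlations of an item sum to $O(1)$. If they are spread over a block of size comparable to $J$, each correlation is of order $J^{-1/2}$, and the guarantee needs $N\gtrsim KJ$. It also requires each edge to be visible within one class, so evidence does not accumulate across classes.

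In their experiments, Lee and Gu instead average absolute correlations over classes and apply community detection. This works well but is not analyzed, and it suggests a question: *how many respondents are needed to learn the partition without learning any edge, and how much does sharing it across classes help?*

We answer this question with a sharp constant. Give each pair of items a weight equal to its squared within-class correlation, averaged over classes. Let $\lambda$ be the smallest algebraic connectivity of a block in this graph. Theorem 1 gives exact recovery in polynomial time when $N^2\lambda^2\ge(8+\eta)\nu\log J$, for a fixed number of blocks. For any number of blocks, $N\lambda\gtrsim\sqrt{KJ\log J}$ suffices. Theorem 2 shows that the constant 8 cannot be lowered, whatever the ordinal scale.

Thus the price of $K$ classes is a factor $\sqrt K$ in sample size, whereas working within one class would cost a factor $K$. No sparsity or sign pattern is assumed, and a block may be disconnected in every individual class.

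Section 2 sets up the model, Section 3 presents the estimator, and Section 4 gives the lower bound. Section 5 discusses limitations. Related work and all proofs are in the Supplement.

**Notation.** Limits are taken as $J\to\infty$ along any sequence of models satisfying the assumptions. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $D_x=\operatorname{diag}(x)$. The standard normal and bivariate normal distribution functions are $\Phi$ and $\Phi_2$. Positive constants $c,C$ may change between occurrences and depend only on quantities held fixed.

## 2 Model Setup

### 2.1 Block-dependent latent class models

Respondents $i\in[N]$ are independent, with $\mathbb P(Z_i=k)=\pi_k$ and $X_i\mid Z_i=k\sim\mathcal N_J(0,\Sigma_k)$. Each $\Sigma_k=(\sigma_{jj',k})$ is a correlation matrix. We observe $R_{ij}\in[C_j]$, where
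$$R_{ij}=a\iff \Delta_{j,a-1,Z_i}\le X_{ij}<\Delta_{j,a,Z_i},$$
with $C_j\ge2$, $\Delta_{j,0,k}=-\infty$ and $\Delta_{j,C_j,k}=\infty$. Every $\Sigma_k$ is block diagonal for one partition $\mathcal V=\{V_1,\dots,V_L\}$ of $[J]$, with $L\ge2$ and $J_\ell=|V_\ell|\ge2$. We take $K$ and $L$ as known.

### 2.2 The pooled dependence graph

Define
$$\bar x_{j,k}(a)=\mathbb E[X_{ij}\mid R_{ij}=a,Z_i=k],\qquad \kappa_{j,k}=\mathbb E[\bar x_{j,k}(R_{ij})^2\mid Z_i=k].$$
The number $\kappa_{j,k}$ is the fraction of variance retained by discretization. It equals $2/\pi$ for a median split. The *score* of response $a$ is $\bar x_{j,k}(a)/\sqrt{\kappa_{j,k}}$, which is a function of the thresholds.

Let $\Gamma_k=(\gamma_{jj',k})$ be the covariance matrix of the scores in class $k$, with diagonal blocks $\Gamma_k^{(\ell)}$. If $\psi_{j,a,k}>0$ denotes the jump of the score at $\Delta_{j,a,k}$, then
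$$\gamma_{jj',k}=\sum_{a,b}\psi_{j,a,k}\psi_{j',b,k}\big\{\Phi_2(\Delta_{j,a,k},\Delta_{j',b,k};\sigma_{jj',k})-\Phi(\Delta_{j,a,k})\Phi(\Delta_{j',b,k})\big\}.\tag{1}$$
Every term has the sign of $\sigma_{jj',k}$. Moreover, $\gamma_{jj',k}/\sigma_{jj',k}\to\sqrt{\kappa_{j,k}\kappa_{j',k}}$ as $\sigma_{jj',k}\to0$.

The *pooled dependence graph* has weight matrix $W=\sum_k\pi_k\,\Gamma_k\circ\Gamma_k$. Let $\mathcal L_\ell$ be its Laplacian on $V_\ell$, so that $x^\top\mathcal L_\ell x=\frac12\sum_{j,j'\in V_\ell}W_{jj'}(x_j-x_{j'})^2$. With $\lambda_2$ denoting the second smallest eigenvalue, set
$$\lambda=\min_\ell\lambda_2(\mathcal L_\ell),\qquad \nu=\max_\ell\sum_{k=1}^K\|\Gamma_k^{(\ell)}\|_F^2 .$$
We have $\lambda>0$ exactly when $\mathcal V$ is the finest shared partition.

### 2.3 Assumptions

**Assumption 1 (Bounded parameters).** For a constant $M$, we have $C_j\le M$, and the finite thresholds of each item in each class lie in $[-M,M]$ and are at least $1/M$ apart. The eigenvalues of each $\Sigma_k$, the numbers $K\pi_k$ and the numbers $LJ_\ell/J$ all lie in $[1/M,M]$.

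By Lemma 1 below, this gives $\|\Gamma_k\|\le C$. Hence $\lambda\le C$ and $KJ/L\le\nu\le CKJ/L$.

**Assumption 2 (High-dimensional scaling).** We have $K\le J$, and $n=N/K$ satisfies $J^{c_0}\le n\le J^{1-c_0}$ for a constant $c_0>0$.

**Assumption 3 (Separated classes).** Let $\Delta_k$ collect the finite thresholds of class $k$, and let $D=\min_{k\ne k'}\|\Delta_k-\Delta_{k'}\|$. Then $D^2/\sqrt{J\log J}\to\infty$.

Assumption 3 is used only to recover the labels. It can be replaced by any condition under which some method recovers them exactly.

## 3 Estimation Method with Exact Recovery Guarantees

The estimator clusters the respondents, estimates $W$, and partitions the estimated graph.

### 3.1 Step 1: Clustering the respondents

The clustering guarantee of Lee and Gu needs $D^2\gtrsim(J/L)\log N$, which excludes bounded $L$. We therefore use a dissimilarity in the style of Zhang, Levina and Zhu (2017). Let $\tilde R_i=(\mathbb I\{R_{ij}\le a\})_{j,a}$, and apply single linkage with $K$ clusters to
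$$d(i,i')=\max_{l\ne i,i'}|\langle\tilde R_i-\tilde R_{i'},\tilde R_l\rangle|.$$

**Proposition 1.** *Under Assumptions 1–3, this recovers all labels, up to a permutation, with probability tending to one.*

### 3.2 Step 2: Estimating the pooled graph

Fix an integer $B\ge2$. Split class $k$, of size $N_k$, in index order into folds $0,1,\dots,B$ of size $r_k=\lfloor N_k/(B+1)\rfloor$. On fold 0, estimate the thresholds by applying $\Phi^{-1}$ to the cumulative frequencies, and compute the corresponding scores. For $b\ge1$, let $S_{k,b}$ be the unbiased sample covariance matrix of these scores on fold $b$. Define
$$\hat W=\sum_{k=1}^K\frac{N_k}{N}\cdot\frac1{B(B-1)}\sum_{b\ne b'}S_{k,b}\circ S_{k,b'} .$$
Multiplying independent folds removes the bias of a squared sample correlation. Individual entries of $\hat W$ may be almost pure noise. Only the operator norm and certain row sums of the error will matter, and their scale is
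$$\alpha=\sqrt{KJ}/N=\sqrt{J/(Nn)} .$$

**Proposition 2.** *Suppose Assumptions 1–2 hold and $\hat W$ is computed from the true labels. Condition on the labels and on fold 0 of every class. Outside an event of probability $o(1)$, the conditional mean $\tilde W$ of $\hat W$ equals $(1+o(1))W$ entrywise and uniformly, and $E=\hat W-\tilde W$ satisfies the following conditional bounds.*

*(a) $\mathbb E\|E\|\le C(\alpha+\alpha^2\sqrt{\log J})$.*

*(b) Let $s\in\{0,\pm1\}^J$ be constant on blocks. Let $\nu_*\asymp KJ$ satisfy $\nu_*\ge\sum_k\operatorname{tr}\{(D_s\Gamma_k)^2\}$, and put $c_B=(B+1)^2/\{B(B-1)\}$. For fixed $a>0$, uniformly in $j$ and $s$,*
$$\mathbb P\Big((Es)_j>\tfrac2N\sqrt{a\,c_B\,\nu_*\log J}\Big)\le J^{-a+o(1)} .$$

At the threshold, the row sums have order $\alpha\sqrt{\log J}$. A sharp constant therefore requires an operator norm bound of smaller order, which part (a) provides.

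### 3.3 Step 3: Recovering the partition

Let $\Pi^*_{jj'}$ equal 1 if $j$ and $j'$ share a block, and 0 otherwise. For $\mu>0$, solve the following penalized form of the relaxation of Frieze and Jerrum (1997):
$$\max_\Pi\ \Big\langle\hat W-\frac{\mu L}{J}\mathbf 1\mathbf 1^\top,\ \Pi\Big\rangle\quad\text{subject to}\quad \Pi\succeq\frac{\mathbf 1\mathbf 1^\top}{L},\quad \Pi_{jj'}\ge0,\quad \Pi_{jj}=1.\tag{2}$$
The matrix $\Pi^*$ is feasible by the Cauchy–Schwarz inequality. Write $\ell(j)$ for the block of item $j$, and put
$$e_{j\ell}=\sum_{j'\in V_\ell}E_{jj'},\qquad e_{\max}=\max_{j,\ell}|e_{j\ell}|,\qquad g=\max_{j,\ell}(e_{j\ell}-e_{j\ell(j)}).$$

**Proposition 3.** *Let $\tilde\lambda$ be defined from $\tilde W$ as $\lambda$ is from $W$. Under Assumption 1, $\Pi^*$ is the unique solution of (2) if either of the following holds.*

*(a) $\tilde\lambda>g+M\mu+C\|E\|$ and $\mu>C\|E\|$, where $C=C(L,M)$.*

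*(b) $\tilde\lambda>M\mu+2\|E\|+2e_{\max}$ and $\mu>M\|E\|+4Me_{\max}$.*

Combining the three steps gives the upper bound.

**Theorem 1.** *Under Assumptions 1–3, the three-step estimator recovers $\mathcal V$ exactly, with probability tending to one, in each of the following cases.*

*(a) $L$ and $\eta>0$ are fixed, $8c_B<8+\eta$, $\mu=\alpha(\log J)^{1/4}$, and*
$$N^2\lambda^2\ge(8+\eta)\,\nu\log J .$$

*(b) $L$ is arbitrary, $B=2$, $\mu=C_1\alpha\sqrt{\log J}$, and $N\lambda\ge C_2\sqrt{KJ\log J}$, for suitable constants $C_1,C_2$ depending only on $M$ and $c_0$.*

For illustration, take a fixed number of equal blocks and thresholds with $\kappa_{j,k}\to\kappa$. Let each $\Sigma_k^{(\ell)}$ be an independent copy of $\Lambda\Lambda^\top+(1-\varepsilon)I$, where $\Lambda$ has $q\asymp J$ columns and independent uniform entries $\pm\sqrt{\varepsilon/q}$. The proof of Lemma 2 shows that $\lambda\asymp1$ and that all correlations are $O(\sqrt{\log J/J})$.

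In this example, Proposition 4 of Lee and Gu requires $N\gtrsim KJ$ even with known labels. Theorem 1 applies at $N\asymp\sqrt{KJ\log J}$ for every $K\le J^{1-2c_0}$. Each class then needs only about $\sqrt{(J/K)\log J}$ members, a number that decreases with $K$.

## 4 A Matching Lower Bound

Fix $L\ge2$, $\eta\in(0,8)$ and $d>0$. Fix any vector $\Delta^\circ$ of distinct thresholds for one item, and let $\kappa$ be its retained variance. Define $\nu_0$ and $\lambda_0$ by
$$\nu_0=(1+d)KJ/L,\qquad N^2\lambda_0^2=(8-\eta)\,\nu_0\log J .$$
Let $\mathcal P$ be the set of models that satisfy Assumption 1, have every item's thresholds within $1/\log J$ of $\Delta^\circ$, and obey
$$D^2\ge J^{3/4},\qquad\lambda\ge\lambda_0,\qquad\nu\le\nu_0 .$$

**Theorem 2.** *Suppose Assumption 2 holds and $\lambda_0\le\frac12\min(d,\kappa^2)$. If $M$ is a sufficiently large constant, depending on $L,\eta,d$ and $\Delta^\circ$, then*
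$$\sup_{\hat{\mathcal V}}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb P(\hat{\mathcal V}=\mathcal V)\to0 .$$
*The supremum is over all estimators, including those that are given the true labels.*

Since $d$ and $\Delta^\circ$ are arbitrary, the threshold is sharp for every value of $\nu L/(KJ)>1$ and every ordinal scale. In particular, it captures the exact cost of discretization. For weak correlations and common $\kappa$, (1) shows that $\lambda$ is asymptotically $\kappa^2$ times its counterpart for the latent correlations. When $\nu\sim KJ/L$, the critical sample size is therefore proportional to $\kappa^{-2}$, which equals $\pi^2/4$ for median splits.

Revealing the latent Gaussian variables would make the lower bound easier, but would lose this constant. We keep part of them hidden, which leaves the items to be classified dependent on each other. Lemma 5 handles that dependence.

## 5 Discussion

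The shared partition can be much easier to learn than the graphs inside it, and evidence about it accumulates across classes whose correlations are unrelated.

The results have three main limitations. First, they are minimax in $(\lambda,\nu)$. For a block held together by a few strong correlations, such as a path, the entrywise guarantee of Lee and Gu is better. Second, we assume well-conditioned covariance matrices, which their block recovery result does not need. Third, the sharp constant is proved only for fixed $L$ and the stated range of $\lambda_0$. For growing $L$, we do not know whether the scale $\sqrt{KJ\log J}$ in Theorem 1(b) can be reduced to $\sqrt{\nu\log J}$ in polynomial time.

---

# Supplement

Section A reviews related work, Section B proves the main results, and Section C proves the lemmas. Standard concentration and net arguments are used as in Boucheron et al. (2013) and Vershynin (2018).

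## A Additional Related Work

**Unknown blocks.** The closest result is Proposition 4 of Lee and Gu (2026). Danaher et al. (2014), Devijver and Gallopin (2018) and Broto et al. (2019) also obtain blocks by thresholding individual covariances. Bowers and Culpepper (2022) study generic identifiability and Bayesian estimation of item groups in latent class models.

**Variable clustering.** Bunea et al. (2020) and Berthet et al. (2019) give optimal rates when covariances are constant between and within groups. Here the correlations within a block can have arbitrary signs and average to zero.

**Testing.** Unbiased sums of squared covariances, and the resulting square-root dependence on dimension, are familiar from testing a specified null hypothesis (Chen et al., 2010; Cai and Ma, 2013). Our statistic is a matrix version of these sums, used to search over all partitions.

**Networks.** Sharp thresholds for exact recovery, and their attainment by semidefinite programs, are known for block models with independent edges (Abbe et al., 2016; Hajek et al., 2016). Our primal analysis is in the spirit of Fei and Chen (2020). Lei and Lin (2023) sum debiased squared adjacency matrices to prevent cancellation across layers. In our problem the edge weights are dependent and their means within a block are unstructured.

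**Concentration.** Proposition 2(a) concerns a masked covariance matrix with a random mask. The general bounds of Levina and Vershynin (2012) and Chen et al. (2012) contain logarithmic factors that are too large for a sharp threshold. Lemma 1 is only a tool. It combines the Gaussian splitting used by Zou and Vershynin (2026) with inequalities of Talagrand and Adamczak.

## B Proof of Main Results

**Lemma 1.** *Let $X$ be Gaussian with covariance eigenvalues in $[1/M,M]$. Let $y=(f_j(X_j))_j$ be centered, with $|f_j|\le M'$. For every convex 1-Lipschitz $F$, every matrix $A$ and every $t>0$, each of the bounds*
$$|F(y)-\mathbb EF(y)|\le C\sqrt t,\qquad |y^\top Ay-\mathbb Ey^\top Ay|\le C(\|A\|_F\sqrt t+\|A\|t)$$
*holds with probability at least $1-2e^{-t}$, where $C=C(M,M')$.*

In particular, $y$ is sub-Gaussian with a dimension-free constant. The lemma also applies to the concatenated vectors of independent respondents.

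### B.1 Proof of Proposition 1

Condition on the labels. By Assumption 2 and a Chernoff bound, $N_k=(1+o(1))N\pi_k$ uniformly in $k$, with probability tending to one.

Let $F_k$ be the mean of $\tilde R_i$ in class $k$. Then $\|F_k-F_{k'}\|^2\ge cD^2$ for $k\ne k'$. Apply Lemma 1 to each category $a$ and take a union bound. With probability tending to one,
$$|\langle\tilde R_i,\tilde R_l\rangle-\langle F_{Z_i},F_{Z_l}\rangle|\le C\sqrt{J\log J}\quad\text{for all }i\ne l .$$
Thus $d(i,i')\le C\sqrt{J\log J}$ within a class. If $Z_i\ne Z_{i'}$, trying an index $l$ from each of their two classes gives $d(i,i')\ge cD^2/2-C\sqrt{J\log J}$. By Assumption 3, single linkage separates the classes. ∎

### B.2 Proof of Proposition 2

By Hoeffding's inequality, the estimated thresholds are uniformly consistent. Hence every jump of every estimated score is correct up to a factor $1+o(1)$. Since the terms of (1) share a sign, so is every entry of the covariance matrix of the estimated scores. Together with $N_k/N=(1+o(1))\pi_k$, this proves the claim about $\tilde W$.

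In the rest of this proof, $\Gamma_k$ denotes that covariance matrix and $\pi_k$ denotes $N_k/N$. Centered score vectors are written $y$. Their coordinates are bounded.

We use Hoeffding's pairing representation. A sample covariance matrix is the average, over pairings of the observations, of the empirical second moment matrix of the independent vectors $(y_i-y_{i'})/\sqrt2$. These vectors have bounded coordinates and satisfy both bounds of Lemma 1.

#### Part (a)

**Step 1. Reduction.** By pairing and Jensen's inequality, it suffices to bound $\sum_k\pi_k(S_k\circ S_k'-\Gamma_k\circ\Gamma_k)$. Here $S_k$ and $S_k'$ are independent empirical second moment matrices, each of $r_k'\asymp n$ centered vectors. Write $S_k'=Y_k^\top Y_k/r_k'$, and for matrices $A=(A_k)$ put
$$\mathcal E(A)=\sum_k\pi_k\,A_k\circ(S_k-\Gamma_k).$$
The matrix to be bounded is $\mathcal E(S')$ plus a copy of $\mathcal E(\Gamma)$. Its norm is always at most $CJ$, and $\alpha\ge1/J$. We may therefore discard events of probability $O(J^{-10})$.

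Since $A_k\circ yy^\top=D_yA_kD_y$, the matrix Hoeffding inequality (Tropp, 2012) gives
$$\|\mathcal E(A)\|\le C\sqrt{\log J/N}=o(\alpha)$$
whenever $A$ is independent of $S$ and $\max_k\|A_k\|\le C$. This handles $\mathcal E(\Gamma)$. It also shows that $\|\mathcal E(S')-\mathcal E(H)\|=o(\alpha)$, where $H_k$ is the off-diagonal part of $S_k'-\Gamma_k$.

Now condition on the $Y_k$. Their rows are independent and sub-Gaussian with bounded coordinates. By union bounds, we may assume that all entries of $H_k$ are $O(\sqrt{\log J/n})$, and that
$$\|(Y_k)_T\|^2\le C\{n+|T|\log(eJ/|T|)\}\quad\text{for every $k$ and every set $T$ of columns.}\tag{3}$$
If $\|w\|\le1$ and $\|w\|_\infty^2\le1/s$ for an integer $s\le J$, then $w\circ w$ is a convex combination of vectors $\mathbf 1_T/s$ with $|T|\le s$. Hence
$$\|Y_kD_w\|^2\le C\{n/s+\log(eJ/s)\}.\tag{4}$$

**Step 2. A fixed bilinear form.** Fix $x,w$ of norm at most 1, and let $\beta=\max_k\|Y_kD_w\|$. Then $x^\top\mathcal E(S')w$ is a sum of at most $N$ independent centered terms $q_k(y)-\mathbb Eq_k(y)$, with coefficients $O(1/(Nn))$, where
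$$q_k(y)=\langle Y_kD_xy,\ Y_kD_wy\rangle .$$
We claim that for $t\ge1$, with probability at least $1-4e^{-t}$,
$$|q_k(y)-\mathbb Eq_k(y)|\le C\beta\big(\sqrt{nt}+t\sqrt{\log J}\big).\tag{5}$$
Split $x=x'+x''$, where $x'$ keeps the set $T$ of the $\min(\lceil t\rceil,J)$ largest coordinates in absolute value.

The quadratic form associated with $x''$ has Frobenius norm at most $\beta\|Y_kD_{x''}\|_F\le C\beta\sqrt n$. By (4), its operator norm is at most $C\beta\sqrt{n/t+\log J}$. Lemma 1 gives (5) for this part.

Since $\|D_{x'}y\|\le C$, the part associated with $x'$ is at most $C\|(Y_k)_T^\top Y_kD_wy\|$ in absolute value. The matrix here has at most $\lceil t\rceil$ rows, and by (3) its norm is at most $C\beta\sqrt{n+t\log J}$. By Lemma 1, both this part and its expectation are at most $C\beta\sqrt{t(n+t\log J)}$, with probability at least $1-2e^{-t}$. This proves (5).

By (5), each term is sub-gamma with variance factor $C\beta^2n$ and scale $C\beta\sqrt{\log J}$. Bernstein's inequality now gives, with probability at least $1-2e^{-t}$,
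$$|x^\top\mathcal E(S')w|\le C\beta\Big(\sqrt{\frac t{Nn}}+\frac{t\sqrt{\log J}}{Nn}\Big).\tag{6}$$

**Step 3. Summing over scales.** Let $s_0=\lceil n/\log J\rceil$, $s_h=\min(2^hs_0,J)$ and $l_h=\log(eJ/s_h)$, stopping when $s_h=J$. For a unit vector $v$, let $v_0$ keep its $s_0$ largest coordinates, and let $v_h$ keep those ranked in $(s_{h-1},s_h]$. Then
$$v^\top\mathcal E(S')v=v_0^\top\mathcal E(S')v_0+\sum_{h\ge1}\Big(v_h+2\sum_{h'<h}v_{h'}\Big)^\top\mathcal E(S')\,v_h .$$

Term $h$ involves $s_h$ coordinates, and $v_h$ lies in the convex body $\{\|w\|\le1,\ \|w\|_\infty^2\le1/s_{h-1}\}$. On this body, (4) gives $\beta^2\le Cl_h$. Indeed, if $s_{h-1}\le n$, then $n/s_{h-1}\le\log J\le Cl_h$ by Assumption 2.

For each support of size $s_h$, take $1/4$-nets of the unit ball and of this body, each in its own norm and of size at most $9^{s_h}$. A union bound in (6), with $t=Cs_hl_h$, bounds the sum over $h\ge1$ uniformly in $v$ by
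$$C\sum_{h\ge1}\Big(\frac{\sqrt{s_h}\,l_h}{\sqrt{Nn}}+\frac{s_hl_h^{3/2}\sqrt{\log J}}{Nn}\Big)\le C\big(\alpha+\alpha^2\sqrt{\log J}\big).$$

For $v_0$, replace $S'$ by $H$. Every unit vector $x$ satisfies $\|D_xH_kD_x\|_F\le C\sqrt{\log J/n}$. Apply Lemma 1 to the concatenated sample and to a net of $s_0$-sparse vectors, with $t=Cs_0\log J\le Cn$. This bounds the remaining term by $C\sqrt{\log J/N}=o(\alpha)$. ∎

#### Part (b)

Let $\gamma_k$ and $h_{k,b}$ be the $j$th columns of $\Gamma_k$ and $S_{k,b}-\Gamma_k$. Then $(Es)_j=T_0+\sum_kT_k$, where
$$T_0=\frac2B\sum_{k,b}\pi_k\gamma_k^\top D_sh_{k,b},\qquad T_k=\frac{\pi_k}{B(B-1)}\sum_{b\ne b'}h_{k,b}^\top D_sh_{k,b'} .$$

**Step 1. Moment generating functions.** Write $h=h_{k,b}$, $r=r_k$ and $\Xi_k=\operatorname{Cov}(y_jy)$. The vector $y_jy$ is sub-Gaussian, so pairing gives
$$\mathbb Ee^{\langle t,h\rangle}\le e^{C\|t\|^2/r}\quad\text{for all }t.\tag{7}$$
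Consequently, $|T_0|\le\alpha$ except with probability $2e^{-cN\alpha^2}=2e^{-cJ/n}$.

For a sharper bound, write $h=h'-h''$, where
$$h'=\frac1r\sum_i(y_{ij}y_i-\gamma_k),\qquad h''=\frac1{r(r-1)}\sum_{i\ne i'}y_{ij}y_{i'} .$$
For $\|t\|\le cr$, a Taylor expansion and Lemma 1 respectively give
$$\log\mathbb Ee^{\langle t,h'\rangle}\le\frac{t^\top\Xi_kt}{2r}+\frac{C\|t\|^3}{r^2},\qquad\log\mathbb Ee^{\langle t,h''\rangle}\le\frac{C\|t\|^2}{r^2}.$$
Apply Hölder's inequality with exponent $cr^{1/4}$ on $h''$. For $\|t\|\le r^{3/4}$, this yields $\log\mathbb Ee^{\langle t,h\rangle}\le t^\top\tilde\Xi_kt/(2r)$, where $\tilde\Xi_k=\Xi_k+Cr^{-1/4}I$. Using (7) for larger $t$, we obtain
$$\mathbb Ee^{\langle t,h\rangle}\le\mathbb Ee^{\langle t,G\rangle}+e^{-\sqrt r}\,\mathbb Ee^{\langle t,G'\rangle}\quad\text{for all }t,\tag{8}$$
where $G\sim\mathcal N(0,\tilde\Xi_k/r)$ and $G'\sim\mathcal N(0,CI/r)$.

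Lemma 1 also gives $|\operatorname{Cov}(y_j^2,y^\top Ay)|\le C\|A\|_F$ for every $A$. Since $\mathbb Ey_j^2=1+o(1)$ and $\|\gamma_k\|\le C$, it follows that $\|\tilde\Xi_k-\Gamma_k\|_F=o(\sqrt J)$.

**Step 2. Gaussian replacement.** Put $\theta=N\sqrt{a\log J/(c_B\nu_*)}$. The variable $T_k$ is affine in each $h_{k,b}$, so (8) can be applied to $\mathbb Ee^{\theta T_k}$ one fold at a time.

In each of the resulting $2^B$ terms, $\theta T_k$ is a centered quadratic form in $BJ$ standard normal variables. Its operator norm is $O(\sqrt{\log J/(KJ)})=o(1)$, so its log moment generating function at 1 is $(1+o(1))$ times half its variance. The terms involving $G'$ therefore total at most $J^Ce^{-\sqrt{r_k}}$. In the remaining term,
$$\operatorname{Var}(T_k)=\frac{2\pi_k^2\operatorname{tr}\{(D_s\tilde\Xi_k)^2\}}{B(B-1)r_k^2}=\frac{2c_B}{N^2}\big[\operatorname{tr}\{(D_s\Gamma_k)^2\}+o(J)\big].$$
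Multiplying over classes gives $\mathbb E\exp(\theta\sum_kT_k)\le J^{a+o(1)}$. The level in part (b) is $2a\log J/\theta$, and $\theta\alpha=o(\log J)$. Markov's inequality completes the proof. ∎

### B.3 Proofs of Proposition 3 and Theorem 1

**Proof of Proposition 3.** A feasible $\Pi$ is the Gram matrix of unit vectors $v_j$ with nonnegative inner products. Since $\Pi\succeq\mathbf 1\mathbf 1^\top/L$, we can choose them so that some vector $w$ has $\|w\|^2=L$ and $\langle w,v_j\rangle=1$ for all $j$.

Let $\bar v_\ell$ be the mean of $v_j$ over $V_\ell$, let $u_j=v_j-\bar v_{\ell(j)}$, and set
$$\delta=\sum_j\|u_j\|^2=\sum_\ell J_\ell(1-\|\bar v_\ell\|^2),\qquad\chi=\frac LJ\sum_{\ell\ne\ell'}J_\ell J_{\ell'}\langle\bar v_\ell,\bar v_{\ell'}\rangle .$$
Both are nonnegative, and they vanish together only when $\Pi=\Pi^*$. The signal and the penalty satisfy
$$\langle\tilde W,\Pi-\Pi^*\rangle=-\tfrac12\sum_{j,j'}\tilde W_{jj'}\|v_j-v_{j'}\|^2\le-\tilde\lambda\delta,\qquad-\frac{\mu L}J\langle\mathbf 1\mathbf 1^\top,\Pi-\Pi^*\rangle\le\mu(M\delta-\chi).$$

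Expand $v_j=\bar v_{\ell(j)}+u_j$ in $\langle E,\Pi-\Pi^*\rangle$. The terms with two $u$'s contribute at most $\|E\|\delta$. Those with none contribute at most $\|E\|(\delta+M\chi)$. Thus the objective at $\Pi$ minus the objective at $\Pi^*$ is at most
$$-(\tilde\lambda-M\mu-2\|E\|)\delta-(\mu-M\|E\|)\chi+\Psi,\qquad\Psi=2\sum_{j,\ell}e_{j\ell}\langle u_j,\bar v_\ell\rangle.\tag{9}$$
To bound $\Psi$, use
$$2\langle u_j,\bar v_{\ell(j)}\rangle=(1-\|\bar v_{\ell(j)}\|^2)-\|u_j\|^2,\qquad\langle u_j,\bar v_\ell\rangle=\langle v_j,\bar v_\ell\rangle-\langle\bar v_{\ell(j)},\bar v_\ell\rangle.\tag{10}$$
Each right side is a difference of nonnegative terms. Summing absolute values gives $\Psi\le e_{\max}(2\delta+4M\chi)$, which proves (b).

For (a), let $e_j^*=\max_\ell e_{j\ell}$. Since $\langle u_j,w\rangle=0$,
$$\Psi=2\sum_je_j^*\Big\langle u_j,\sum_\ell\bar v_\ell-w\Big\rangle-2\sum_{j,\ell}(e_j^*-e_{j\ell})\langle u_j,\bar v_\ell\rangle .$$
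We have $\sum_{j,\ell}e_{j\ell}^2\le J\|E\|^2$ and
$$\Big\|\sum_\ell\bar v_\ell-w\Big\|^2=\Big\|\sum_\ell\bar v_\ell\Big\|^2-L\le\sum_{\ell\ne\ell'}\langle\bar v_\ell,\bar v_{\ell'}\rangle\le C\chi/J .$$
The first sum in $\Psi$ is therefore at most $C\|E\|\sqrt{\delta\chi}$. In the second, (10) shows that the terms with $\ell=\ell(j)$ contribute at most $g\delta$, and the others at most $C\|E\|\chi$. Hence $\Psi\le g\delta+C\|E\|(\delta+\chi)$, and (9) proves (a). ∎

**Proof of Theorem 1.** By Proposition 1, the estimator agrees with its version based on the true labels, with probability tending to one. In both cases, $\lambda\le C$ forces $\alpha\sqrt{\log J}=O(1)$. Proposition 2(a) then gives $\|E\|=O_P(\alpha)=o_P(\mu)$.

In case (a), choose $a>1$ with $8ac_B<8+\eta$. Apply Proposition 2(b) with $s=\mathbf 1_{V_\ell}-\mathbf 1_{V_{\ell(j)}}$ and $\nu_*=2\nu$. A union bound over $(j,\ell)$ gives
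$$g\le\sqrt{8ac_B\nu\log J}/N\le(1-c)\lambda$$
with probability tending to one. Since $\mu=o(\lambda)$ and $\tilde\lambda=(1+o(1))\lambda$, Proposition 3(a) applies.

In case (b), take $s=\pm\mathbf 1_{V_\ell}$, $\nu_*=CKJ$ and $a=3$. This gives $e_{\max}\le C\alpha\sqrt{\log J}$ with probability tending to one. Choosing $C_1$ and then $C_2$ large, Proposition 3(b) applies. ∎

### B.4 Proof of Theorem 2

**The prior.** Let $\varepsilon>0$ be a small constant, to be fixed in Lemma 4, and let $\pi_k=1/K$. There are $s=J^{1-\eta/32}+O(1)$ *free* items, and each block has $m=(J-s)/L$ *anchor* items. Set
$$q=\Big\lceil\frac{\kappa^2\varepsilon^2m}{(1-\varepsilon)d}\Big\rceil,\qquad h=\frac{(1+2\varepsilon)\lambda_0}{(1+d)m},\qquad a_1=\frac{hd}{\kappa^2\varepsilon},\qquad a_2=\frac h{\kappa^2}.$$
Let $A=\operatorname{diag}(a_1I_q,a_2I_m)$ and $\tau^2=1-\operatorname{tr}A$. Since $\lambda_0\le\kappa^2/2$, we have $\tau^2\ge1/3$ for small $\varepsilon$ and large $J$.

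For each respondent $i$ and block $\ell$, draw independent standard normal vectors $f_i^\ell\in\mathbb R^q$ and $\xi_i^\ell\in\mathbb R^m$. Put $\zeta_i^\ell=A^{1/2}(f_i^\ell,\xi_i^\ell)$. In class $k$, the items are generated as follows.

- **Anchors.** The latent vector of the anchors in block $\ell$ is $\Lambda_k^\ell f_i^\ell+\sqrt{1-\varepsilon}\,\xi_i^\ell$, where $\Lambda_k^\ell$ has independent uniform entries $\pm\sqrt{\varepsilon/q}$. The thresholds are $\Delta^\circ\pm1/\log J$, with an independent fair sign for each item and class.
- **Free items.** Item $j$ has a block label $u_j$, uniform on $\{1,2\}$, and independent loadings $b_{jk}\sim\mathcal N(0,I_{q+m})$. Its latent value is $b_{jk}^\top\zeta_i^{u_j}$ plus independent $\mathcal N(0,\tau^2)$ noise, and it is thresholded at $\Delta^\circ$.

Rescaling the free items and their thresholds to unit variance gives a model of the form in Section 2.1.

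**Lemma 2.** *For large $M$, this model belongs to $\mathcal P$ with prior probability tending to one.*

It therefore suffices to show that no estimator recovers $u=(u_j)$ under the prior, and we may take the estimator to be deterministic.

Condition on the anchor parameters and on class labels with $N_k=(1+o(1))n$. Let $\mathcal D$ consist of all the $f_i^\ell$ and all anchor responses, and reveal $\mathcal D$ to the estimator. Given $\mathcal D$, the entries of $\xi$ are independent standard normals truncated to intervals. Their joint law is a 1-Lipschitz image of a standard Gaussian law, so Gaussian concentration applies to it.

Given $\zeta$, the free columns and their block labels are i.i.d. After integrating out the loadings, a latent free column $x\in\mathbb R^N$ with label $v$ has law $\mathcal N(0,I+G^v)$, where
$$G^v_{ii'}=\mathbb I\{Z_i=Z_{i'}\}\langle\zeta_i^v,\zeta_{i'}^v\rangle-\mathbb I\{i=i'\}\operatorname{tr}A .$$
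For $v=1,2$, let $P_v$ be the joint law of $(\zeta,x)$. Let $P_0$ be the law under which $x\sim\mathcal N(0,I)$ is independent of $\zeta$. Write $r$ for the thresholded column, and define
$$Q_v(r)=P_v(r\mid\mathcal D),\qquad p=p(\mathcal D)=\sum_r\min\{Q_1(r),Q_2(r)\}.$$

Call an event *negligible* if its probability is at most $\exp(-J^c)$ for some $c>0$ and all large $J$. Write $U\prec a$, or $U=O_\prec(a)$, if $\{|U|>J^ca\}$ is negligible for every $c>0$. Such statements are uniform in all indices. We use two rules, valid when $a\ge J^{-C}$ and second moments are at most $J^C$, as they always are below.

- **(R1)** If $U\prec a$, then $\mathbb E[|U|\mid\mathcal F]\prec a$ for any $\sigma$-field $\mathcal F$.
- **(R2)** A sum of $t\le J^2$ martingale differences, each $\prec a$, is $\prec a\sqrt t$.

Both follow by truncation, with Markov's inequality for (R1) and Azuma's inequality for (R2).

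**Lemma 3.** *Let $\delta=h\sqrt{nJ}$, so that $N\delta^2\asymp\log J$. Then $G^v_{ii'}\prec\delta/\sqrt n$ and $\|G^v\|\prec\delta$. The laws $P_0,P_1,P_2$ have the same negligible events.*

**Lemma 4.** *If $\varepsilon$ is small enough, then $p\ge J^{-1+\eta/17}$ with probability tending to one.*

**Lemma 5.** *Let $\varphi$ be a $[0,1]$-valued function of $\mathcal D$ and of $t\le s$ free columns with their block labels. Then $\mathbb E[\varphi\mid\zeta]^{1/2}$ differs from a $[0,1]$-valued function of $\mathcal D$ by $O_\prec(\sqrt{t/J})$, uniformly in $\varphi$.*

**Proof of Theorem 2.** Given all the variables above, independently *flag* each free item with column $r$ and label $v$ with probability
$$w_v(r)=\min\{Q_1(r),Q_2(r)\}/Q_v(r).$$
Given $\zeta$, the number $n_F$ of flags is binomial with $s$ trials and some success probability $p(\zeta)$, where $\mathbb E[p(\zeta)\mid\mathcal D]=p$. Lemma 5 with $t=1$, together with (R1), gives $\sqrt{p(\zeta)}-\sqrt p\prec J^{-1/2}$. Let $\mathcal H$ be the event of Lemma 4. On $\mathcal H$ we have $sp\to\infty$, and so
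$$n_F/(sp)\to1\quad\text{in probability.}\tag{11}$$

Fix an estimator $\hat u$ and a free item $j$. Let $u^j$ be $u$ with its $j$th label switched. Let $\mathcal A_{v,r}(\zeta)$ be the probability, given $\zeta$, that the estimator assigns label $v$ to item $j$ and labels all other free items correctly, when column $j$ is set to $r$. Conditional independence of the columns gives
$$\mathbb P(j\text{ flagged},\ \hat u=u\mid\mathcal D)=\tfrac12\sum_{v,r}w_v(r)\,\mathbb E\big[P_v(r\mid\zeta)\,\mathcal A_{v,r}(\zeta)\mid\mathcal D\big].$$
The same formula with $\mathcal A_{3-v,r}$ in place of $\mathcal A_{v,r}$ gives $\mathbb P(j\text{ flagged},\ \hat u=u^j\mid\mathcal D)$.

By Lemma 5, for each fixed $r$ there are functions $\bar{\mathcal A}_{v,r}$ of $\mathcal D$ such that
$$\max_v|\mathcal A_{v,r}-\bar{\mathcal A}_{v,r}|\prec\sqrt{s/J}.$$
This also holds for random $r$ under $P_0$, where $r$ is independent of $\zeta$. By Lemma 3, it holds under $P_1$ and $P_2$.

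Replacing $\mathcal A$ by $\bar{\mathcal A}$ therefore changes each of the two probabilities by at most $o(p)$, plus a term with expectation at most $\exp(-J^c)$. After the replacement, both probabilities equal
$$\tfrac12\sum_{v,r}\min\{Q_1(r),Q_2(r)\}\,\bar{\mathcal A}_{v,r}.$$
The events $\{\hat u=u^j\}$ are disjoint. Summing over $j$ and dividing by $sp$, we obtain
$$\mathbb E\Big[\mathbb I_{\mathcal H}\,\frac{n_F}{sp}\,\mathbb I\{\hat u=u\}\Big]\le\mathbb E\Big[\frac{\mathbb I_{\mathcal H}}{sp}\Big]+o(1)=o(1).$$
By (11), $\mathbb P(\hat u=u)\to0$, uniformly over estimators. Lemma 2 completes the proof. ∎

## C Proof of Lemmas

**Proof of Lemma 1.** Write $X=X'+\xi/\sqrt M$, where $X'$ is Gaussian and $\xi$ is an independent standard normal vector. Let $\bar F(x)=\mathbb E[F(y)\mid X'=x]$. Given $X'$, the coordinates of $y$ are independent and bounded. By Talagrand's convex concentration inequality, $F(y)-\bar F(X')$ is conditionally sub-Gaussian with constant $C$.

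Differentiating the Gaussian density gives
$$\nabla\bar F(x)=\sqrt M\,\mathbb E\big[\{F(y)-\bar F(x)\}\xi\mid X'=x\big].$$
By Bessel's inequality, $\|\nabla\bar F\|\le C$. Gaussian concentration for $\bar F(X')$ now proves the first bound.

Adamczak (2015; Theorem 2.3 in the arXiv version) proves that if a centered vector satisfies the first bound for all convex 1-Lipschitz $F$, then it satisfies the second, with the constant replaced by a universal multiple of its square. ∎

**Proof of Lemma 2.** All statements below hold with prior probability tending to one.

*Bounded parameters.* In each class and block, the loading matrices have bounded operator norm, so the covariance does too. Given $f$, the latent vector is obtained from $\xi$ and the noise of the free items by a block-triangular map. Its diagonal blocks are $\sqrt{1-\varepsilon}\,I$ and $\tau I$, so its inverse is bounded. This bounds the covariance from below.

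Free items have variance $1+O(\sqrt{\log J/J})$, so rescaling moves their thresholds by less than $1/\log J$. The random signs give $D^2\ge cJ/\log^2J$. All latent correlations are $O(\sqrt{\log J/J})$, so (1) gives $\gamma_{jj',k}=(\kappa+o(1))\sigma_{jj',k}$ for $j\ne j'$.

*Anchors.* For distinct anchors in one block, write $\sigma_{jj',k}^2=\varepsilon^2/q+(F_k)_{jj'}$, and give $F_k$ a zero diagonal. By Bernstein's inequality, all row sums of all $F_k$ are $o(1)$.

In $\mathbb E\operatorname{tr}F_k^4$, a closed walk on four distinct vertices contributes $(2\varepsilon^2/q^2)^4\binom q2$. Each of the $O(m^3)$ other walks contributes $O(q^{-4})$. Thus $\mathbb E\|F_k\|^4=o(1)$, and by convexity $\|K^{-1}\sum_kF_k\|=o(1)$. The degrees and the algebraic connectivity of the anchor graph therefore tend to $\lim\kappa^2\varepsilon^2m/q=(1-\varepsilon)d$. For small $\varepsilon$, this exceeds $(1+\varepsilon)\lambda_0$.

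*Free items.* By Gaussian concentration, the total weight from each free item to the anchors is
$$(\kappa^2+o(1))\,m\{\varepsilon a_1+(1-\varepsilon)a_2\}=(1+o(1))\,hm(1+d-\varepsilon)\ge(1+\varepsilon/2)\lambda_0 .$$
Each such weight is $O(h\log J)$. Hence the free–anchor submatrix of $W$ has norm $O(h\sqrt{sm}\log J)=o(\lambda_0)$. Up to an error of this norm, $\mathcal L_\ell$ dominates the direct sum of the anchor Laplacian and the diagonal matrix of these total weights. Thus $\lambda\ge\lambda_0$.

Finally, $\nu\le Km\{1+(1-\varepsilon)d+o(1)\}+O(Ks\log J)\le\nu_0$. ∎

**Proof of Lemma 3.** The vectors $\zeta_i^v$ are independent Gaussians of dimension $O(J)$, with covariance $A\preceq ChI$. Standard bounds for their Gram matrices give $G^v_{ii'}\prec h\sqrt J=\delta/\sqrt n$ and $\|G^v\|\prec\delta$. Hence $\|G^v\|_F^2\prec N\delta^2\prec1$.

The second moments of the two likelihood ratios between $\mathcal N(0,I+G)$ and $\mathcal N(0,I)$ are
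$$\det(I-G^2)^{-1/2}\qquad\text{and}\qquad\det(I+G)\det(I+2G)^{-1/2}.$$
When $\|G\|\le1/4$, both are at most $\exp(C\|G\|_F^2)$.

Suppose an event has probability at most $\exp(-J^c)$ under one of $P_0$ and $P_v$. Outside a negligible set of $\zeta$, we have $\|G^v\|\le1/4$ and $\|G^v\|_F^2\le J^{c/2}$. The Cauchy–Schwarz inequality then shows that the event is negligible under the other law. ∎

**Proof of Lemma 4.** Let $\theta_a$ and $\bar x(a)$ be the probability and conditional mean of category $a$ for a standard normal variable thresholded at $\Delta^\circ$. Let $\bar\zeta_i^v=\mathbb E[\zeta_i^v\mid\mathcal D]$. These vectors are independent and centered. By Jensen's inequality, they are sub-Gaussian with constant $C\sqrt h$.

We reveal $r$ one respondent at a time and write
$$Q_v(r_i=a\mid r_1,\dots,r_{i-1})=\theta_a\{1+\rho_i^v(a)\}.$$
By Lemma 3, bounds of the form $\prec$ can be moved freely among $P_0,P_1,P_2$.

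**Step 1. Prediction from latent variables.** Fix $i$ and $v$, and drop the superscript $v$. Let $I$ be the set of earlier respondents in the class of $i$. Let $\zeta_I$ be the matrix with rows $\zeta_{i'}$, $i'\in I$, and put $z=\zeta_I^\top x_I$. Write $\mathrm{Id}$ for the identity matrix.

Under $P_v$, given $\zeta$ and $x_I$, the variable $x_i$ is normal with mean and variance
$$\zeta_i^\top\zeta_I^\top(\mathrm{Id}+G_{II})^{-1}x_I,\qquad1+G_{ii}-G_{iI}(\mathrm{Id}+G_{II})^{-1}G_{Ii}.$$
We have $\|\zeta_I\|\prec\sqrt{hJ}$ and $\|x_I\|\prec\sqrt n$, and $\zeta_i$ is independent of $(\zeta_I,x_I)$. Hence $\zeta_i^\top z\prec\delta$, the mean is $\zeta_i^\top z+O_\prec(\delta^2)$, and the variance is $1+O_\prec(\delta/\sqrt n+\delta^2)$. Since $\delta\prec n^{-1/2}$, a Taylor expansion gives
$$P_v(r_i=a\mid\zeta,x_I)=\theta_a\{1+\bar x(a)\,\zeta_i^\top z\}+O_\prec(\delta/\sqrt n).\tag{12}$$

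**Step 2. Prediction from observed variables.** Let $\mathcal F=\sigma(\mathcal D,r_I)$, and put
$$\bar z=\mathbb E_0[z\mid\mathcal F]=\sum_{i'\in I}\bar x(r_{i'})\bar\zeta_{i'}.$$
For any $\mathcal F$-measurable unit vector $w$,
$$w^\top(z-\bar z)=\sum_{i'\in I}x_{i'}\,w^\top(\zeta_{i'}-\bar\zeta_{i'})+\sum_{i'\in I}\{x_{i'}-\bar x(r_{i'})\}\,w^\top\bar\zeta_{i'} .$$
Under $P_0$ and given $\mathcal F$, the entries of $x_I$ and $\xi$ are independent truncated normals. By (R1), $\|\bar\zeta_I\|\prec\sqrt{hJ}$. The two sums are therefore $O_\prec(\sqrt{hn})$ and $O_\prec(\sqrt{hJ})$.

Transfer this bound to $P_v$, take $w$ in the direction of $\mathbb E_v[z\mid\mathcal F]-\bar z$, and apply (R1). This gives
$$\|\mathbb E_v[z\mid\mathcal F]-\bar z\|\prec\sqrt{hJ}.$$
This difference depends only on the respondents in $I$. Its inner product with the independent vector $\bar\zeta_i$ is thus $O_\prec(h\sqrt J)=O_\prec(\delta/\sqrt n)$.

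Given $\mathcal D$, different classes are independent. Given $\mathcal F$, the vectors $\zeta_i$ and $z$ are independent. Taking conditional expectations in (12) therefore yields
$$\rho_i^v(a)=\bar x(a)\,t_i^v+O_\prec(\delta/\sqrt n),\qquad t_i^v=\langle\bar\zeta_i^v,\bar z^v\rangle\prec\delta.\tag{13}$$

**Step 3. Total information.** Work under $P_0$. Write $o_\varepsilon(1)$ for a deterministic quantity that is arbitrarily small when $\varepsilon$ is small and $J$ is large. Let $\Xi_k^v$ be the covariance of $\bar\zeta_i^v$ in class $k$.

Given $f_i^v$, the coordinates of $\mathbb E[\xi_i^v\mid\mathcal D]$ are independent and centered. The conditional variance of each is the retained variance at thresholds $(\Delta^\circ\pm1/\log J-Y)/\sqrt{1-\varepsilon}$, where $Y\sim\mathcal N(0,\varepsilon)$ is the corresponding coordinate of $\Lambda_k^vf_i^v$. By bounded convergence, its expectation is $\kappa+o_\varepsilon(1)$. Thus $\Xi_k^v$ is diagonal, and
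$$\|\Xi_k^v\|_F^2=qa_1^2+(\kappa^2+o_\varepsilon(1))\,ma_2^2=(1+o_\varepsilon(1))\,h^2m(1+d)/\kappa^2.\tag{14}$$

Given the variables of the earlier respondents, $t_i^1$ and $t_i^2$ are independent and centered, with variances $(\bar z^v)^\top\Xi_k^v\bar z^v$. As $I$ grows within class $k$, the difference
$$(\bar z^v)^\top\Xi_k^v\bar z^v-\kappa|I|\,\|\Xi_k^v\|_F^2$$
is a martingale with increments $O_\prec(h^2J)$. By (R2), it is $O_\prec(\delta^2/\sqrt n)$.

Apply (R2) again to the centered sums of $(t_i^v)^2$ and $t_i^1t_i^2$. Then (13) gives
$$\sum_{i,a}\theta_a\rho_i^v(a)\rho_i^{v'}(a)=\mathbb I\{v=v'\}\,\kappa^2\sum_k\binom{N_k}2\|\Xi_k^v\|_F^2+O_\prec(n^{-1/2}).$$
By (14), the main term for $v=v'$ is $(1+o_\varepsilon(1))N^2\lambda_0^2/(2\nu_0)$. We can therefore fix $\varepsilon$ so that, outside a negligible event and for $v=1,2$,
$$\max_{i,a}|\rho_i^v(a)|\le N^{-1/4},\qquad\sum_{i,a}\theta_a\rho_i^v(a)^2\le8\log J,\qquad\sum_i\omega_i\le(8-\eta/2)\log J,\tag{15}$$
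where $\omega_i=\sum_a\theta_a\{\rho_i^1(a)-\rho_i^2(a)\}^2$.

**Step 4. Change of measure.** Given $\mathcal D$, define a law $Q_*$ by drawing $r_i$ from the average of its predictive distributions under $Q_1$ and $Q_2$. Stop at the first $i$ for which a bound in (15), restricted to indices up to $i$, fails. This can be determined before $r_i$ is drawn. From that index on, draw from $(\theta_a)$.

The second bound in (15) implies $\mathbb E_0[(dQ_*/dP_0)^2\mid\mathcal D]\le J^8$. Hence stopping is also negligible under the joint law of $\mathcal D$ and $r\sim Q_*$.

Before stopping, the increments of $\log(Q_*/Q_v)$ have conditional mean $(1+o(1))\omega_i/8$ and conditional variance $O(\omega_i)$ under $Q_*$. Chebyshev's inequality for the stopped martingale gives
$$\max_v\log\frac{Q_*(r)}{Q_v(r)}\le\Big(1-\frac\eta{16}+o(1)\Big)\log J$$
with probability tending to one under this joint law.

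With probability tending to one over $\mathcal D$, the set of such $r$ therefore has $Q_*$-mass at least $1/2$. Summing $\min\{Q_1(r),Q_2(r)\}$ over this set gives $p\ge J^{-1+\eta/16-o(1)}$. ∎

**Proof of Lemma 5.** Let $\mathcal G$ be the set of arrays $\xi$ whose $N_k\times m$ submatrices, one for each class and block, all have operator norm at most $C\sqrt J$. Its complement is negligible.

Fix $\mathcal D$, and take $\xi,\xi'\in\mathcal G$. For either label, the corresponding covariance matrices $\Sigma,\Sigma'$ of a latent free column both dominate $\tau^2I$. They satisfy
$$\|\Sigma-\Sigma'\|_F\le Ca_2\sqrt J\,\|\xi-\xi'\|_F\le CJ^{-1/2}\|\xi-\xi'\|_F .$$
The sum of the two Kullback–Leibler divergences between these Gaussian laws is at most $\|\Sigma-\Sigma'\|_F^2/(2\tau^4)$. For $t$ independent labeled columns, the Hellinger distance is therefore at most $C\sqrt{t/J}\,\|\xi-\xi'\|_F$.

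By the triangle inequality in $L^2$, the function $\xi\mapsto\mathbb E[\varphi\mid\zeta]^{1/2}$ is $C\sqrt{t/J}$-Lipschitz on $\mathcal G$. Extend it to a $[0,1]$-valued function on the whole space with the same Lipschitz constant. By Gaussian concentration for $\xi$ given $\mathcal D$, the extension differs from its conditional mean by $O_\prec(\sqrt{t/J})$. ∎
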